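# Demand-side contingency service without inter-load communication: almost-sure convergence at the optimal centralized rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—Flexible loads are to absorb a step change in generation at least total disutility, each observing only its own noisy estimate of the power imbalance. Brooks and Barooah proved almost-sure convergence of a distributed gradient projection algorithm when the disutilities are smooth, the communication graph is fixed and connected, and all solutions are strictly feasible. We give an algorithm that needs none of these three hypotheses. It uses no communication network, and it converges almost surely to a single solution for all convex Lipschitz disutilities. The imbalance and the disutility error of the actual consumption at time $k$ are $O(\sqrt{\ln\ln k/k})$. No controller has a better order, even one that knows every disutility and collects every measurement. Under Gaussian noise, the leading constant of the imbalance can be brought arbitrarily close to the best centralized constant. In the smooth, strictly feasible case, the same holds for the disutility error. The loads coordinate by adding vanishing sinusoids to their consumption.

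## I. Introduction

When a generator trips, other resources must make up the lost power. Flexible loads can do so, and the grid frequency gives each of them a noisy view of the remaining imbalance. It does not tell them how to share the burden so that consumers are inconvenienced least. That task is usually assigned to a communication network.

Zhao, Topcu and Low [1] solved this problem for strictly convex disutilities by a dual method. Brooks and Barooah [2] proposed the Distributed Gradient Projection (DGP) algorithm, which also allows flat regions. Their main theorem gives almost-sure (a.s.) convergence, without a rate, for smooth disutilities on a fixed connected graph when no solution touches a load limit. They show that DGP can fail otherwise, and they leave boundary solutions and time-varying graphs open.

Related work on resource allocation handles load limits but keeps the network. Cherukuri and Cortés [3] treat the noiseless case, and Yi, Lei and Hong [4] use primal-dual stochastic approximation over random graphs. For general convex costs and noisy demand, Doan and Beck [5] obtain the rate $O(\ln k/\sqrt k)$ for the expected dual value at averaged multipliers. Mai et al. [6] prove a.s. convergence to the solution of a penalized problem.

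Without a network, leaky integral control trades steady-state accuracy against robustness [7]. The closest idea to ours is "power talk" [8], in which units in a DC microgrid exchange dispatch data by perturbing the bus voltage. Those perturbations, and the decoding errors, add to the cost of the dispatch.

This paper strengthens the main theorem of [2] in three ways.

1. Strict feasibility, differentiability and the communication graph are all removed. This covers boundary solutions and every time-varying graph.
2. The consumption converges to one point, and its imbalance and disutility error obey an iterated-logarithm bound at every large time, with the signaling included.
3. The bound has the optimal order. For the imbalance, its constant can be made arbitrarily close to the optimal centralized one.

We know of no earlier result giving items 2 and 3 for general convex disutilities, even with a network. The counterexample in [2] makes a change of algorithm unavoidable. Ours updates consumption directly and needs no invertible gradient, although it does maintain an interval of trial prices.

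Several ingredients are borrowed. Counting messages with orthogonal waveforms is type-based multiple access [9]. The generation-matching step is the Robbins–Monro recursion that reproduces a sample mean [10]. A search that shrinks either a derivative interval or a position interval appears in Tsitsiklis and Luo [11]. The use of $\ell_1$ distance follows [2], and iterated-logarithm lower bounds go back to Farrell [12]. The new part is a reallocation rule that preserves total consumption exactly, recovers from decoding errors, and needs so few messages that the signals can stay below the statistical error.

Section II states the problem, and Section III gives the algorithm. Section IV contains the results, with the remaining proofs in Section IV-A. Section V concludes.

## II. Problem Formulation

We use the model of [1], [2]. Load $i\in\{1,\dots,n\}$ changes its consumption by $x_i\in\Omega_i=[\underline x_i,\bar x_i]$ at disutility $f_i(x_i)$. After an unknown generation step $\bar g$, the loads should solve

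$$
\min_{x\in\Omega}\ f(x):=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad \mathbf 1^Tx=\bar g, \tag{1}
$$

where $\Omega=\prod_i\Omega_i$. Let $X^*$ be the solution set and $f^*$ the optimal value. We call $\bar g$ *extreme* if it equals $\mathbf 1^T\underline x$ or $\mathbf 1^T\bar x$.

At time $k=0,1,\dots$, the mismatch and load $i$'s frequency-based estimate of it are

$$
u[k]=\bar g-\mathbf 1^Tx[k],\qquad \hat u_i[k]=u[k]+\epsilon_i[k].
$$

Load $i$ chooses $x_i[k]$ using only $f_i$, $\Omega_i$, its own earlier estimates, the counter $k$, the number $n$, and a noise bound $\sigma>0$. Loads have no identifiers.

Rates are measured against $\ell[k]:=\sqrt{2\ln\ln k/k}$, which decreases for $k\ge16$. A central observer who averaged all measurements would estimate $\bar g$ with error

$$
\bar\epsilon[k]:=\frac1{nk}\sum_{k'<k}\mathbf 1^T\epsilon[k'].
$$

Put $\bar\sigma:=\limsup_k|\bar\epsilon[k]|/\ell[k]$. If the $\epsilon_i[k]$ are i.i.d. with mean zero and variance $\sigma^2$, the classical law of the iterated logarithm gives $\bar\sigma=\sigma/\sqrt n$ a.s.

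For a price $\mu\in\mathbb R$, let $\xi_i(\mu)$ be the smallest minimizer of $f_i(z)-\mu z$ over $\Omega_i$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $P$ denotes projection onto an interval.

## III. Grid-Signaled Projection (GSP) Algorithm

Like DGP, the algorithm combines a generation-matching step, a reallocation and a projection. The reallocation is arranged by *broadcasts*. In a broadcast, each load sends one word through the grid and decodes the unordered list of all $n$ words (Section III-A).

Fix design parameters $\eta\in(0,1]$ and $a>0$, and put

$$
\kappa=\eta a^2,\qquad S=\lceil 2400/\kappa+2/\eta\rceil,\qquad q=(1+\eta)^{3S+1}\ge64 .
$$

*Stage* $j$ is the time interval $[k_j,k_{j+1})$, where $k_0=16$ and $k_{j+1}=\lceil(1+\eta)k_j\rceil$. It has length $T_j=k_{j+1}-k_j$ and signal amplitude $\delta_j=a\sigma\ell[k_j]$.

*Round* $r=1,2,\dots$ consists of one silent stage followed by three broadcasts of $S$ stages each. If $j$ is its first stage, set

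$$
\tau_r=8q(S+n+1)\delta_j,\qquad Q_r=2+\lfloor\sqrt{\ln r}\rfloor .
$$

Then $\tau_r/\tau_{r+1}\to\sqrt q$.

In round $r$, real numbers are rounded toward zero onto the set $\{0\}\cup\{\pm(1+1/r)^m:m\in\mathbb Z,\ |m|\le r^3\}$. This rounding, written $\mathrm{fl}$, is nondecreasing. For $|z|\le2^{r^2}$ it satisfies

$$
|z-\mathrm{fl}(z)|\le|\mathrm{fl}(z)|/r+\nu_r,\qquad \nu_r:=2^{-r^2}=o(\tau_r). \tag{2}
$$

Load $i$ stores a *plan* $y_i\in\Omega_i$ and a *trim* $w_i$. It also stores its own copies of a price interval $I=[\lambda^-,\lambda^+]$, a radius $R$, and a log with one entry per round. Initially $y_i\in\Omega_i$ is arbitrary, $w_i=0$, $I=[-1,1]$, $R=1$, and all log entries are blank. The load consumes $y_i$ until time $k_0$.

In stage $j$, let $b_i$ be the projection of $y_i+w_i$ onto $[\underline x_i+\delta_j,\bar x_i-\delta_j]$, or the midpoint of $\Omega_i$ if that interval is empty. The load consumes

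$$
x_i[k]=P_{\Omega_i}\Big[b_i+\delta_j\sin\frac{2\pi m_i(k-k_j)}{T_j}\Big]. \tag{3}
$$

Here $m_i\ge1$ is the number of the word being sent, and $m_i=0$ in a silent stage. At the end of the stage the load forms an estimate $\tilde u_i$ of $\bar u_j:=\bar g-\mathbf 1^Tb$ and updates

$$
w_i\leftarrow w_i+\frac{T_j}{nk_{j+1}}\,\tilde u_i . \tag{4}
$$

The plan changes only at the end of a round.

***GSP Algorithm*** (load $i$, round $r$, with $Q=Q_r$):

1. **Survey.** Put $W=\max\{R/Q,\tau_r\}$, and let $\lambda^-=\mu_0<\dots<\mu_Q=\lambda^+$ be equally spaced. Let $N_{id}$ be $n(\xi_i(\mu_d)-y_i)/W$, rounded to a nearest integer and clipped to $[-Q^2,Q^2]$. Broadcast one word containing $(N_{i0},\dots,N_{iQ})$, the value $\mathrm{fl}(\tilde u_i)$ from the silent stage, and the log entry for round $r-\lfloor\sqrt r\rfloor^2$.

2. **Decision.** Let $v'$ be the largest reported mismatch. Put $v=v'$ if $|v'|>\tau_r$, and $v=0$ otherwise. Call the price $\mu_d$
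   - *high* if $\sum_iN_{id}>3n$ and no $N_{id}$ equals $-Q^2$;
   - *low* if $\sum_iN_{id}<-3n$ and no $N_{id}$ equals $Q^2$;
   - *close* if $|\sum_iN_{id}|\le3n$ and no $N_{id}$ equals $\pm Q^2$.

   Take the first action that applies.
   - If $v\ne0$ or the reported log entries differ, *reset*: set $I=[-r,r]$ and $R=1$, and blank all earlier log entries.
   - If some price is close, *jump* to the first such price $\mu$ and set $R=W$.
   - If some $\mu_d$ is low and $\mu_{d+1}$ is high, *split*: set $I=[\mu_d,\mu_{d+1}]$ for the first such $d$.
   - Otherwise, reset.

   Log the type of action, together with $d$ for a split. The log determines $(I,R)$.

3. **Trade.** With the updated interval, put $\alpha_i=\mathrm{fl}(\xi_i(\lambda^-)-y_i)$ and $\beta_i=\mathrm{fl}(\xi_i(\lambda^+)-y_i)$. After a jump put $p_i=\mathrm{fl}(\xi_i(\mu)-y_i)$. Otherwise let $p_i$ be the point of $[\alpha_i,\beta_i]$ nearest zero. Broadcast the triple $\alpha_i\le p_i\le\beta_i$.

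   Let $s_i(t)$ be the nondecreasing piecewise linear function that takes the values
   $$\min\{\alpha_i,0\},\quad\alpha_i,\quad p_i,\quad\beta_i,\quad\max\{\beta_i,0\}$$
   at $t=-2,-1,0,1,2$. From the decoded list, find the minimizer $t\in[-2,2]$ of $|\sum_is_i(t)-v|$ with least modulus. Put $s_i=s_i(t)$, so that $y_i+s_i\in\Omega_i$.

4. **Clearance.** Broadcast whether $i$ belongs to each of
   $$\mathcal A=\{i:y_i+s_i\le\bar x_i-1/r\},\qquad \mathcal B=\{i:y_i+s_i\ge\underline x_i+1/r\}.$$
   Put $c_i=13q\tau_r\big(|\mathcal B|\,1_{\{i\in\mathcal A\}}-|\mathcal A|\,1_{\{i\in\mathcal B\}}\big)$. After the round's last update (4), set
   $$
   y_i\leftarrow P_{\Omega_i}\big[y_i+s_i+c_i+w_i1_{\{v=0\}}\big],\qquad w_i\leftarrow0. \tag{5}
   $$

The shifts $c_i$ sum to zero. They move saturated loads slightly inward, so that every load can apply its trim and every sensor contributes to the balance.

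### A. Estimation and decoding using frequency measurements

In stage $j$, let $\check u_i[k]$ be $\hat u_i[k]$ clipped to $[-H_j,H_j]$, where $H_j=4\sigma^2/\delta_j$. The estimate $\tilde u_i$ is the mean of $\check u_i[k]$ over the stage.

The possible words of a broadcast are numbered $1,2,\dots$ in a fixed order. There are $O(r^9)$ of them, because a rounded number takes $4r^3+3$ values and $(2Q_r^2+1)^{Q_r+1}=r^{o(1)}$. Load $i$ estimates the number of senders of word $m$ by a nonnegative integer nearest to

$$
-\frac1S\sum_j\frac2{T_j\delta_j}\sum_{k=k_j}^{k_{j+1}-1}\check u_i[k]\sin\frac{2\pi m(k-k_j)}{T_j}, \tag{6}
$$

where $j$ runs over the stages of the broadcast. If the counts do not sum to $n$, the load substitutes $n$ copies of its own word. The algorithm is therefore defined, with $x[k]\in\Omega$, even when loads decode different lists.

## IV. Convergence analysis

**Assumption 1 (Disutility).** Each $f_i$ is convex and $G$-Lipschitz on $\Omega_i$, for some $G>0$.

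**Assumption 2 (Geometry).** Each $\Omega_i$ is a compact interval of positive length. The step $\bar g$ is constant, and $\mathbf 1^T\underline x\le\bar g\le\mathbf 1^T\bar x$.

**Assumption 3 (Noise).** With $\mathcal F[k]$ the history through time $k$, we have $\mathbb E[\epsilon_i[k]\mid\mathcal F[k-1]]=0$ and $\mathbb E[\epsilon_i[k]^2\mid\mathcal F[k-1]]\le\sigma^2$.

The hypotheses of [2, Theorem 1] imply Assumptions 1 and 2, and the loads need not know $G$. Assumption 3 is the martingale-difference model of [2] with the variance bound made explicit; compare Proposition 1 there. Errors at different loads may be dependent.

We first record the structure of (1). There is a multiplier $\lambda^*\in[-G,G]$ such that a feasible $x$ is optimal exactly when each $x_i$ minimizes $f_i(z)-\lambda^*z$ over $\Omega_i$. To see this, note that the totals of such minimizers at price $\mu$ form an interval, with closed graph in $\mu$. The prices in $[-G,G]$ admitting a total at most $\bar g$, and those admitting a total at least $\bar g$, form two nonempty closed sets covering $[-G,G]$. They intersect, and any common point serves as $\lambda^*$.

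Minimizers at distinct prices are ordered. Hence, for every $x^*\in X^*$,

$$
\xi(\mu)\le x^*\ \text{ if }\mu\le\lambda^*,\qquad \xi(\mu)\ge x^*\ \text{ if }\mu>\lambda^*. \tag{7}
$$

In particular $\|\xi(\mu)-x^*\|=|\mathbf 1^T\xi(\mu)-\bar g|$.

**Theorem 1.** *Under Assumptions 1–3, the GSP algorithm has the following properties almost surely.*

*(a) $x[k]$ converges to a point of $X^*$.*

*(b) For a constant $C$ depending only on $n$, $\eta$ and $a$,*
$$
\limsup_{k\to\infty}\frac{|u[k]|}{\ell[k]}\le C\sigma,\qquad \limsup_{k\to\infty}\frac{|f(x[k])-f^*|}{\ell[k]}\le CG\sigma .
$$

*(c) If $\bar g$ is not extreme and $\sup_{i,k}\mathbb E|\epsilon_i[k]|^\rho<\infty$ for some $\rho>2$, then*
$$
\limsup_{k\to\infty}\frac{|u[k]|}{\ell[k]}\le\sqrt{1+\eta}\,(\bar\sigma+na\sigma).
$$

*(d) If the $f_i$ are differentiable and $X^*$ lies in the interior of $\Omega$, then $f(x[k])-f^*=-\lambda^*u[k]+o(\ell[k])$.*

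The next result shows that these bounds are sharp.

**Theorem 2.** *Fix $f_i$ and $\Omega_i$ as above, and let the $\epsilon_i[k]$ be i.i.d. $N(0,\sigma^2)$. Consider any controller, possibly randomized, that knows all $f_i$ and $\Omega_i$ and sees all past estimates, but does not know $\bar g$. For Lebesgue-almost every feasible $\bar g$, almost surely,*
$$
\limsup_{k\to\infty}\frac{|u[k]|}{\ell[k]}\ge\frac\sigma{\sqrt n},\qquad \limsup_{k\to\infty}\frac{|f(x[k])-f^*|}{\ell[k]}\ge\frac{|\lambda^*|\sigma}{\sqrt n}.
$$

With $a=\eta n^{-3/2}$, Theorem 1(c) meets the first lower bound within the factor $(1+\eta)^{3/2}$. In the smooth, strictly feasible setting of [2], part (d) meets the second within the same factor.

The proof of Theorem 1 uses one concentration inequality.

**Proposition 1 (Freedman [13]).** *Let $M$ be a finite sum of martingale differences, each at most $B$ in modulus, whose conditional variances sum to at most $V$. Then $\mathbb P(|M|\ge t)\le2\exp\big(-t^2/(2V+2Bt)\big)$ for $t>0$.*

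A statement holds in *late* rounds if it holds for all $r$ beyond a finite, possibly random, index.

**Lemma 1.** *Almost surely, in late rounds every load decodes every broadcast correctly, and $|\tilde u_i-\bar u_j|\le(S+1)\delta_j$ in every stage.*

Fix a sample path on which Lemma 1 holds. The next three lemmas are deterministic. Bounds written $O(\tau_r)$ hold in late rounds, with constants depending only on $n,\eta,a$. Let $y^r$ be the plan during round $r$, and put $U_r=\bar g-\mathbf 1^Ty^r$.

**Lemma 2.** *We have $U_r=O(\tau_r)$, and $\|x[k]-y^r\|=O(\tau_r)$ for $k$ in round $r$. If $\bar g$ is not extreme, then in late rounds*
$$
v=0,\qquad |U_r|\le2\tau_r,\qquad \mathbf 1^Ts=0,\qquad \|y^{r+1}-y^r-s\|=O(\tau_r),
$$
*and in late stages*
$$
k_{j+1}\bar u_{j+1}=k_j\bar u_j-\frac1n\sum_{k=k_j}^{k_{j+1}-1}\sum_{i=1}^n\big(\check u_i[k]-u[k]\big). \tag{8}
$$

Call $I$ *valid* if $\lambda^-\le\lambda^*<\lambda^+$. Let $h_r$ and $R_r$ be the length of $I$ and the radius at the start of round $r$. For $x^*\in X^*$ put $e_r=\|y^r-x^*\|$.

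**Lemma 3.** *Suppose $\bar g$ is not extreme. In late rounds all loads hold the same $(I,R)$, and the action is a jump or a split. For each $x^*\in X^*$, the ratio $e_r/R_r$ is bounded. A late split produces a valid interval and gives $e_{r+1}\le e_r+O(\tau_r)$.*

Define $\phi_i(z)=f_i(z)-f_i(x_i^*)-\lambda^*(z-x_i^*)$ and $\Phi(x)=\sum_i\phi_i(x_i)$. These functions are nonnegative, convex, $2G$-Lipschitz, and independent of the choice of $x^*$. Moreover,

$$
f(x)-f^*=\Phi(x)-\lambda^*(\bar g-\mathbf 1^Tx). \tag{9}
$$

**Lemma 4.** *Suppose $\bar g$ is not extreme and a late round $r$ ends with a valid interval. Then there is $z\in\Omega$ with*
$$
\|z-y^{r+1}\|=O(\tau_r),\qquad \Phi(z)\le\tfrac3r\,\Phi(y^r)+h_{r+1}\|z-x^*\| .
$$

We also use an elementary fact about nonnegative sequences:

$$
\zeta_{r+1}\le o(1)\,\zeta_r+O(\tau_r)\quad\Longrightarrow\quad\zeta_r=O(\tau_r). \tag{10}
$$

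The same holds with $o(\tau_r)$ on both sides. Both versions follow on dividing by $\tau_{r+1}$, since $\tau_r/\tau_{r+1}\to\sqrt q$.

**Proof of Theorem 1:** For $k$ in a late round $r$, the ratio $\tau_r/(\sigma\ell[k])$ is bounded in terms of $n,\eta,a$. Lemma 2 thus gives the mismatch bound in (b).

If $\bar g$ is extreme, then $X^*$ is a single corner $x^*$ of $\Omega$, and $\|x[k]-x^*\|=|u[k]|$. Parts (a) and (b) follow, and (c) and (d) do not apply. Assume from now on that $\bar g$ is not extreme.

*Part (b).* Suppose first that there are finitely many splits. Every late round is then a jump, so $R_{r+1}\le R_r/Q_r+\tau_r$. By (10), $R_r=O(\tau_r)$. The jump estimate (16) in the proof of Lemma 3 gives $e_r=O(\tau_r)$, and hence $\Phi(y^r)\le G\cdot O(\tau_r)$.

Suppose next that there are infinitely many splits. Then $h_r\to0$, and the interval is valid in late rounds. A split divides $h_r$ by $Q_r$ and keeps $R_r$. A jump keeps $h_r$ and replaces $R_r$ by $\max\{R_r/Q_r,\tau_r\}$. In both cases

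$$
h_{r+1}R_{r+1}\le h_rR_r/Q_r+h_r\tau_r .
$$

So $h_rR_r=o(\tau_r)$, and Lemma 3 gives $h_re_r=o(\tau_r)$. With $z$ from Lemma 4,

$$
\Phi(y^{r+1})\le\tfrac3r\,\Phi(y^r)+o(\tau_r)+|\Phi(y^{r+1})-\Phi(z)| . \tag{11}
$$

The last term is at most $G\cdot O(\tau_r)$, so again $\Phi(y^r)\le G\cdot O(\tau_r)$ by (10).

In both cases Lemma 2 transfers the bound to $\Phi(x[k])$, and (9) proves (b).

*Part (a).* If there are infinitely many jumps, then $R_r\to0$, so $e_r\to0$. Otherwise every late round is a split, and $e_{r+1}\le e_r+O(\tau_r)$ for every $x^*\in X^*$. By (b) and Lemma 2, every cluster point of $(y^r)$ is optimal. Take one of them as $x^*$. Then $\liminf e_r=0$, and $\sum_r\tau_r<\infty$ forces $e_r\to0$. In either case Lemma 2 gives $x[k]\to x^*$.

*Part (c).* The mismatch is bounded, and the clipping level at time $k$ has order $\sqrt{k/\ln\ln k}$. By Markov's inequality and the Borel–Cantelli lemma, a.s. only finitely many measurements are clipped. Summing (8) then shows that $k_j(\bar u_j+\bar\epsilon[k_j])$ is eventually constant. For $k$ in stage $j$, (3) gives

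$$
|u[k]|\le|\bar u_j|+n\delta_j\le(\bar\sigma+na\sigma+o(1))\,\ell[k_j].
$$

The claim follows because $\ell[k_j]\le(\sqrt{1+\eta}+o(1))\,\ell[k]$.

*Part (d).* Let $x^*=\lim x[k]$. Then $\phi_i'(x_i^*)=0$, and the derivative of a differentiable convex function is continuous. So $\Phi$ differs by $o(\tau_r)$ between points that tend to $x^*$ and are $O(\tau_r)$ apart. With finitely many splits, this gives $\Phi(y^r)=o(\tau_r)$ directly. With infinitely many, it gives the same conclusion through (11) and (10). Applying it once more yields $\Phi(x[k])=o(\tau_r)$, and (9) finishes the proof. ∎

**Comment on boundary solutions:** The counterexample in [2] has $f_i(z)=z^2$, $\Omega=[0,1/4]\times[0,1]$ and $\bar g=1$. There DGP is attracted to $(1/4,5/12)$, which does not balance the grid. Parts (a)–(c) of Theorem 1 cover this example, and GSP converges to the optimum $(1/4,3/4)$.

### A. Proofs

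**Proof of Lemma 1:** Take $r$ large enough that, throughout the round, the projection in (3) is inactive, all word numbers are below $T_j/2$, and $|u[k]|\le H_j/2$. These conditions hold beyond a deterministic index. So does

$$
T_j\delta_j^2/\sigma^2\ge2\kappa\ln\ln k_j\ge\kappa\ln r=:\Lambda .
$$

Clipping changes a measurement by at most $(|\epsilon_i[k]|-H_j/2)^+\le\epsilon_i[k]^2/(2H_j)$. Also, $u[k]$ is $\mathcal F[k-1]$-measurable. Hence $\check u_i[k]-u[k]$ is the sum of a bias of modulus at most $\delta_j/8$ and a martingale difference. That difference has modulus at most $2H_j$. Its conditional variance is at most $\sigma^2$, because clipping is 1-Lipschitz.

The sinusoids sum to zero over a stage and are mutually orthogonal, each with sum of squares $T_j/2$. So (6), with $u$ in place of $\check u_i$, is exactly the number of senders of word $m$. The biases change it by at most $1/4$. For the martingale part, Proposition 1 applies with $V=2/(S\Lambda)$ and $B=16/(S\Lambda)$. That part has modulus at least $1/4$ with probability at most $2e^{-S\Lambda/192}\le2r^{-12}$.

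Similarly, $(\tilde u_i-\bar u_j)/\delta_j$ has bias at most $1/8$, and its martingale part has $V=1/\Lambda$ and $B=8/\Lambda$. That part has modulus at least $S$ with probability at most $2e^{-S\Lambda/18}\le2r^{-12}$.

A round involves $O(r^9)$ such events, so the Borel–Cantelli lemma applies. □

**Proof of Lemma 2:** In late rounds all loads compute the same $v$, action and $t$, since these depend only on the decoded lists. This is true even if their copies of $(I,R)$ differ. Thus $\mathbf 1^Tc=0$. Also $\mathbf 1^Ts=0$ whenever $v=0$, because $\mathbf 1^Ts(-2)\le0\le\mathbf 1^Ts(2)$. A positive $c_i$ requires $i\in\mathcal A$, a negative one requires $i\in\mathcal B$, and $|c_i|=o(1/r)$. Hence $y^r+s+c\in\Omega$.

Since $|b_i-y_i^r|\le|w_i|+\delta_j$, Lemma 1 gives in every stage

$$
|\tilde u_i-U_r|\le\|w\|+\tau_r/(8q)\le\|w\|+\tau_{r+1}/8 . \tag{12}
$$

In the silent stage $w=0$, so (2) yields

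$$
|v'-U_r|\le|U_r|/r+\tau_{r+1}/4 . \tag{13}
$$

Consequently $v=0$ implies $|U_r|\le2\tau_r$, and $|U_r|\le\tau_r/2$ implies $v=0$.

By (4) and (12), one stage multiplies $\|w\|+|U_r|+\tau_r$ by at most $1+T_j/k_{j+1}\le k_{j+1}/k_j$. Throughout the round, therefore,

$$
\|w\|\le2q(|U_r|+\tau_r). \tag{14}
$$

If $v=0$, this gives $\|w\|\le6q\tau_r$, and (5) gives $|U_{r+1}|\le|U_r|+\|w\|=O(\tau_r)$.

If $v\ne0$, the round is a reset. For $r>G$ we have $\alpha=\mathrm{fl}(\underline x-y^r)\le0$ and $\beta=\mathrm{fl}(\bar x-y^r)\ge0$. So $\mathbf 1^Ts$ is the projection of $v$ onto $[\mathbf 1^T\alpha,\mathbf 1^T\beta]$. By feasibility and (2), $U_r$ lies within $|U_r|/r+n\nu_r$ of that interval. The trim is discarded, so (13) gives

$$
|U_{r+1}|=|U_r-\mathbf 1^Ts|\le2|U_r|/r+\tau_{r+1}/3 . \tag{15}
$$

The two cases and (10) show that $U_r=O(\tau_r)$. By (14), $\|x[k]-y^r\|\le\|w\|+2n\delta_j=O(\tau_r)$.

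Now suppose $\bar g$ is not extreme. Since $\mathbf 1^T(y^r+s)\to\bar g$, both $\mathcal A$ and $\mathcal B$ are nonempty in late rounds. Every load belongs to at least one of them. Each coordinate of $y^r+s+c$ is therefore at least $13q\tau_r$ from both of its limits. The projection in (5) is inactive, and each coordinate of $y^{r+1}$ is at least $7q\tau_r$ from its limits.

It follows that $b=y^r+w$ in every stage of a late round with $v=0$. In such a stage, (4) replaces $\bar u_j=\bar g-\mathbf 1^T(y^r+w)$ by

$$
\frac{k_j}{k_{j+1}}\,\bar u_j-\frac{T_j}{k_{j+1}}\cdot\frac1n\sum_i(\tilde u_i-\bar u_j),
$$

and (5) preserves $\mathbf 1^T(y+w)$. Iterating over the round and using $q\ge64$,

$$
|U_{r+1}|\le(2+o(1))\,\tau_r/q+\tau_{r+1}/8\le\tau_{r+1}/2 .
$$

When $v\ne0$, the same bound follows from (15) and $U_r=O(\tau_r)$. Hence $v=0$ in all late rounds. The stage recursion above then holds in all late stages, and it is (8) because the sinusoids sum to zero. Finally, $\|y^{r+1}-y^r-s\|\le\|c\|+\|w\|=O(\tau_r)$. □

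**Proof of Lemma 3:** First consider a late round in which all copies of $(I,R)$ agree. By Lemma 2, $|U_r|\le2W$. Integer rounding changes $\sum_iN_{id}$ by at most $n/2$, and the clipping allowed by each label can only make its test harder to pass. The labels therefore mean the following.

- At a high price, $\mathbf 1^T\xi(\mu)>\bar g$, so $\mu>\lambda^*$ by (7).
- At a low price, $\mathbf 1^T\xi(\mu)<\bar g$, so $\mu\le\lambda^*$.
- At a close price, $\|\xi(\mu)-x^*\|\le6W$ and $\|\xi(\mu)-y^r\|\le Q_r^2W$.

Since every $s_i(t)$ is nondecreasing and $\mathbf 1^Ts=0$, we also have $\|s-p\|=|\mathbf 1^Tp|$.

*Splits.* The new interval is valid by the first two items. By (7), each $p_i$ then lies between $0$ and $x_i^*-y_i^r$. Therefore

$$
\|y^r+s-x^*\|\le e_r-\|p\|+|\mathbf 1^Tp|\le e_r,
$$

and Lemma 2 gives $e_{r+1}\le e_r+O(\tau_r)$.

*Jumps.* By (2), $\|y^r+p-\xi(\mu)\|\le Q_r^2W/r+n\nu_r\le W$. So $\|y^r+p-x^*\|\le7W$ and $|\mathbf 1^Tp|\le9W$. As $R_{r+1}=W\ge\tau_r$,

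$$
e_{r+1}\le16R_{r+1}+O(\tau_r). \tag{16}
$$

Subsequent splits keep $R$ fixed and add at most $O(\sum_{r'>r}\tau_{r'})=O(\tau_r)$ to the distance. Thus $e\le C_1R$ after a jump and any following run of splits, with a deterministic constant $C_1$. Enlarge $C_1$ so that it exceeds the diameter of $\Omega$. The bound then also holds whenever $R=1$.

*Resets stop.* A late reset makes all logs identical, makes $I$ valid, and sets $R=1$. We claim that no reset follows a sufficiently late one. Until the next reset, the logs agree, $I$ is valid, and $e_r\le C_1R_r$. Hence

$$
ne_r/W\le nC_1Q_r\le Q_r^2/4 .
$$

Consider a grid price with $\xi(\mu_d)\ge x^*$; the other case in (7) is symmetric. The negative parts of the numbers $n(\xi_i(\mu_d)-y_i^r)/W$ sum to at most $Q_r^2/4$, so no $N_{id}$ equals $-Q_r^2$. If some $N_{id}$ equals $Q_r^2$, then $\sum_iN_{id}\ge\frac34Q_r^2-n/2>3n$, and the price is high. Otherwise no entry equals $\pm Q_r^2$, and one of the three labels applies.

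So every grid price has a label. If none is close, validity forces $\mu_0$ to be low and $\mu_{Q_r}$ to be high, and a split is available. Since $v=0$ and the logs agree, no reset occurs. This proves the claim, so there are only finitely many resets.

*Agreement.* After the last reset, a log entry never changes once its round has passed. The index $r-\lfloor\sqrt r\rfloor^2$ takes every nonnegative integer value infinitely often. Any disagreement between logs would thus be reported and cause another reset. So the logs, and hence the copies of $(I,R)$, agree in late rounds.

If a late jump occurs, then $e_r\le C_1R_r$ from then on. Otherwise $R_r$ is eventually a positive constant and $e_r$ is bounded. □

**Proof of Lemma 4:** Write $y=y^r$ and $h=h_{r+1}$. With the updated interval put

$$
J_i=[\xi_i(\lambda^-),\xi_i(\lambda^+)],\qquad Z_i=\{\omega y_i+(1-\omega)\chi:\ \chi\in J_i,\ 0\le\omega\le3/r\}.
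$$

Each $Z_i$ is a closed subinterval of $\Omega_i$, and $x_i^*\in J_i$ by (7).

We first show that $y+s$ is within $4\tau_r$ of $Z=\prod_iZ_i$. By (2), both $y_i+\alpha_i$ and $y_i+\beta_i$ lie within $\nu_r$ of $Z_i$. This settles the case $|t|\le1$.

Suppose $t>1$; the case $t<-1$ is symmetric. Let $M_+$ and $M_-$ be the sums of the positive and negative parts of $\beta$. The trade keeps the positive entries of $\beta$ and multiplies the negative entries by $2-t$. Since $\mathbf 1^Ts=0$, we have $(t-1)M_-=M_--M_+\ge0$. Validity gives $\mathbf 1^T(\xi(\lambda^+)-y)\ge U_r\ge-2\tau_r$. By (2),

$$
(t-1)M_-\le(M_++M_-)/r+3\tau_r\le2M_-/r+3\tau_r .
$$

Replacing $t$ by $\min\{t,1+2/r\}$ therefore changes $s$ by at most $3\tau_r$. After this change, entry $i$ lies within $\nu_r$ of $\theta_i(\xi_i(\lambda^+)-y_i)$ for some $\theta_i\in[1-3/r,1]$. This proves the assertion, and Lemma 2 provides $z\in Z$ with $\|z-y^{r+1}\|=O(\tau_r)$.

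It remains to bound $\phi_i(z_i)$. On $J_i$, the function $f_i(\chi)-\lambda^+\chi$ is nonincreasing and $f_i(\chi)-\lambda^-\chi$ is nondecreasing. Hence $\phi_i(\chi)\le h|\chi-x_i^*|$ for $\chi\in J_i$, which covers $z_i\in J_i$.

If $z_i\notin J_i$, let $\chi$ be the endpoint of $J_i$ nearest to $z_i$. Then $z_i=\omega y_i+(1-\omega)\chi$ for some $\omega\in[0,3/r]$, and $\chi$ lies between $z_i$ and $x_i^*$. By convexity,

$$
\phi_i(z_i)\le\tfrac3r\,\phi_i(y_i)+\phi_i(\chi)\le\tfrac3r\,\phi_i(y_i)+h|z_i-x_i^*| .
$$

Summing over $i$ completes the proof. □

**Proof of Theorem 2:** The controller knows its own past actions. By induction, $x[k]$ is a function of its random seed and the data $\{\bar g+\epsilon_i[k']:k'<k,\ 1\le i\le n\}$. Put $\sigma_0=\sigma/\sqrt n$. We claim that any real functions $\hat g[k]$ of this information satisfy

$$
\limsup_k|\hat g[k]-\bar g|/\ell[k]\ge\sigma_0\quad\text{a.s., for almost every }\bar g. \tag{17}
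$$

Give $\bar g$ the prior $N(0,\sigma_0^2)$. Its posterior at time $k$ is Gaussian, with some mean $g_k$ and variance $\sigma_0^2/(k+1)$. Fix an integer $L\ge2$ and put $K_j=L^j$. The increment $g_{K_{j+1}}-g_{K_j}$ is independent of the information at time $K_j$. It is centered Gaussian with variance $\sigma_j^2\sim\sigma_0^2(1-1/L)/K_j$.

Given that information, the event

$$
|g_{K_{j+1}}-\hat g[K_j]|\ge\sigma_j\sqrt{2\ln j}
$$

has probability at least $\mathbb P(N(0,1)\ge\sqrt{2\ln j})$, which has order $1/(j\sqrt{\ln j})$. Lévy's conditional Borel–Cantelli lemma states that adapted events occur infinitely often a.s. when their conditional probabilities have infinite sum. So these events occur infinitely often.

By the ordinary Borel–Cantelli lemma, eventually $|\bar g-g_{K_{j+1}}|\le2\sigma_0\sqrt{(\ln j)/K_{j+1}}$. Since $\ell[K_j]\sim\sqrt{(2\ln j)/K_j}$, the upper limit in (17) is a.s. at least $\sigma_0(\sqrt{1-1/L}-\sqrt{2/L})$. Letting $L\to\infty$ and applying Fubini's theorem proves (17). The choice $\hat g[k]=\mathbf 1^Tx[k]$ gives the first assertion.

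For the second, let $F(\bar g)$ be the optimal value of (1). It is convex and Lipschitz, and $F'(\bar g)=\lambda^*$ for almost every $\bar g$. There is nothing to prove where $\lambda^*=0$.

Let $\Gamma$ be the maximal closed interval on which $F$ is strictly increasing, if there is one. Let $\hat g[k]$ be the point of $\Gamma$ whose $F$-value is nearest to $f(x[k])$. For $\bar g\in\Gamma$,

$$
|f(x[k])-F(\bar g)|\ge|F(\hat g[k])-F(\bar g)| .
$$

Fix $0<\sigma'<\sigma_0$. By (17), for almost every $\bar g\in\Gamma$ we have $|\hat g[k]-\bar g|\ge\sigma'\ell[k]$ infinitely often. At those times, monotonicity and differentiability at $\bar g$ make the right side at least $(|\lambda^*|-o(1))\,\sigma'\ell[k]$. Let $\sigma'\uparrow\sigma_0$. The interval on which $F$ strictly decreases is handled in the same way. ∎

## V. Conclusion

In the model of [2], local mismatch estimates alone suffice to solve every feasible instance with convex Lipschitz disutilities, at the optimal almost-sure order. Under Gaussian noise, a communication network cannot lower the infimum of the achievable leading constants for the mismatch.

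The results are asymptotic. The constant $C$ in Theorem 1(b) is large, and our bound on it grows exponentially as $a$ is reduced to approach the optimal mismatch constant. We have not simulated GSP and make no claim about the first seconds after a contingency. The broadcasts are anonymous, but they carry more than the gradients exchanged by DGP, and no privacy guarantee is asserted.

The algorithm needs a common clock and the values of $n$ and $\sigma$. As in [2], the analysis omits actuator dynamics and the interaction with generator controls. Including these effects, and finding the best disutility constant when some loads saturate, remain open.
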